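\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Every Incoherent, Well-Conditioned Tensor of Fixed Rank\\ Can Be Efficiently Completed from $O(n\log n)$ Random Entries\\ after a Random Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MACH method keeps each entry of a tensor with probability $p$ and computes a Tucker decomposition from what is left. For a $d$-way tensor of low rank and side $n$, about $n\log n$ random entries determine the tensor. General polynomial time algorithms use about $n^{d/2}$, and the gap is conjectured to be inherent.

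We show that a constant number of random parameters removes the gap, whatever the core and the factors are. Fix the order, the multilinear rank, and bounds on incoherence and conditioning. Take any such tensor and multiply each factor matrix by a random $r_k\times r_k$ matrix, a Gaussian perturbation of the identity of any fixed size. This changes neither the mode subspaces nor the Tucker, CP or tensor train ranks. With any prescribed probability below one, a polynomial time algorithm recovers the resulting tensor to arbitrary precision from $O(n\log n)$ random entries, which is the optimal order. If a residual with sufficiently small entries is added, $O(n\log n+n/\epsilon)$ entries give a Tucker approximation within a factor $1+\epsilon$ of the best one. The hidden constants come from a compactness argument and are not explicit.
\end{abstract}

\noindent{\bf Keywords:} Tensors; Tucker Decompositions; Sampling; Smoothed Analysis

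\section{Introduction}
\label{sec:intro}

A data center that logs several quantities on every machine at every minute produces a dense three-way tensor. So does a sensor network. Such tensors are commonly summarized by a Tucker decomposition, which consists of a small core and one thin factor matrix per mode. The summary is far smaller than the data, so one would like to compute it from a small part of the data.

Tsourakakis \cite{mach}, building on Achlioptas and McSherry \cite{am}, proposed the simplest way to choose that part. His method, MACH, tosses an independent coin for every entry. It needs no coordination between machines and no second pass over a stream. His theorem allows a sampling rate that leaves $n\,\mathrm{polylog}(n)$ entries, where $n$ is the longest side, and this nearly matches the size of the summary. At that rate, however, its error bound for a large cubical tensor exceeds the norm of the tensor.

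Later work suggests that efficient algorithms cannot reach this rate. A nearly linear number of entries is enough when running time is ignored \cite{gpy,ht}. General polynomial time methods use about $n^{d/2}$ entries for a $d$-way tensor \cite{jo,bm,ms,xy,lm,clpc}, and Barak and Moitra \cite{bm} tied this exponent to the refutation of random constraint satisfaction problems. Nearly linear bounds are known in three other situations: the tensor has rank one and there is no noise \cite{sz,gl}; the algorithm is given weight vectors correlated with the factors \cite{yx}; or the independent coins are replaced by a designed sample \cite{zhang,deli,wedge}. The recent account in \cite{wedge} notes that, above rank one, the existing results for uniform sampling support the conjectured gap.

In this paper we keep the independent coins and show that the hard instances are unstable. An adversary picks the core and all the factor matrices. We then apply a small random change of basis inside each mode subspace. This is smoothed analysis \cite{st} with very little randomness. The usual model for tensors \cite{bcmv} perturbs every entry of every factor, whereas we draw $\sum_k r_k^2$ random numbers, however large the tensor is. The rows of the factors remain adversarial: they may repeat, cluster, have mean zero or contain rare outliers. The core keeps its algebraic type, so a tensor of low CP rank, for example, keeps its CP rank.

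Write $N=I_1\cdots I_d$ and $n=\max_k I_k$. Our contributions are the following.

\begin{itemize}
\item An algorithm that works from the MACH sample alone. It finds the indices that carry the largest entries, solves a linear system over $\mathbb F_2$ for their signs, and grows the whole decomposition from this seed.
\item The guarantee below, which is our main result.

\begin{theorem}
\label{thm:main}
Fix $d\ge3$, ranks $r_1,\dots,r_d$, numbers $\mu,\gamma,\sigma>0$ and $\delta\in(0,1)$. There are a constant $C$ and an algorithm with the following property.

Let $U_k\in\R^{I_k\times r_k}$ be any matrices with $U_k^TU_k=I_k\cdot\Id$ whose rows have squared norm at most $\mu r_k$. Let $\G\in\R^{r_1\times\dots\times r_d}$ be any core with $\|\G\|=1$ such that the $r_k$-th singular value of its mode-$k$ matricization is at least $\gamma$ for every $k$. Let $A_k=\Id+\sigma Z_k$, where the $r_k\times r_k$ matrices $Z_k$ have independent standard Gaussian entries, and put
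\[
\T=\G\times_1U_1A_1^T\times_2\dots\times_dU_dA_d^T,\qquad \X=\T+\E .
\]
Here $\E$ is any tensor, possibly depending on the $A_k$, whose entries have absolute value at most $1/C$. Let $\epsilon,\beta\in(0,1)$, and keep each entry of $\X$ independently with probability $p$, where
\[
m:=pN\ \ge\ C\,n\,(\log n+1/\epsilon).
\]
From the kept entries, in expected time polynomial in $m$ and $\log(1/\beta)$, the algorithm computes a Tucker decomposition of a tensor $\Y$ of multilinear rank at most $(r_1,\dots,r_d)$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\|\X-\Y\|^2\le(1+\epsilon)\min_{\Y'}\|\X-\Y'\|^2+\beta N,
\end{equation}
where $\Y'$ ranges over all tensors of multilinear rank at most $(r_1,\dots,r_d)$.
\end{theorem}

The scaling gives the unperturbed tensor mean square entry one. If $\E=0$, the theorem recovers $\T$ to any precision from a single sample of $O(n\log n)$ entries.

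\item A structural fact that holds for every nonzero core (Lemmas~\ref{lem:alike} and~\ref{lem:peak}). After almost every change of basis, indices that imitate the largest entry in absolute value, along the fibers through it, cannot produce an entry of that size with the wrong sign.
\end{itemize}

The last item is the main point. The change of basis makes the largest entries form a block that is nearly of rank one, but Gaussian elimination can fail on a single wrong equation. A vanishing fraction of outlying indices could supply many wrong equations, and our tests cannot identify all such indices. We prove that those that escape the tests do no harm. We know of no earlier nearly linear bound for polynomial time algorithms under independent sampling that covers arbitrary cores and arbitrary factors together.

Section~\ref{sec:background} collects notation and tools. Section~\ref{sec:method} presents the method and proves Theorem~\ref{thm:main}. Section~\ref{sec:discussion} examines the assumptions, and Section~\ref{sec:conclusions} concludes.

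\section{Background}
\label{sec:background}

Table~\ref{tab:symbols} lists the recurring symbols. Running times count exact arithmetic operations and singular value decompositions.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline\hline
$N$, $n$, $m$ & number of entries, longest side, expected sample size\\ \hline
$\ii=(i_1,\dots,i_d)$ & position of an entry\\ \hline
$u^k_i$ & row $i$ of $U_k$\\ \hline
$R$ & $(\mu\max_kr_k)^{1/2}$, a bound on the norms of the rows\\ \hline
$\G_A$ & the core after the change of basis $A=(A_1,\dots,A_d)$\\ \hline
$|\cdot|$, $\|\cdot\|$, $\|\cdot\|_2$ & Euclidean, Frobenius and spectral norm\\ \hline
$\avg$, rms & average, root mean square\\ \hline
\end{tabular}
\caption{Symbols}
\label{tab:symbols}
\end{table}

\subsection{Tensors}

\paragraph{Tensor Concepts} We view a core as a multilinear form and write $\G_A(x_1,\dots,x_d)=\G(A_1x_1,\dots,A_dx_d)$. Thus $\T_\ii=\G_A(u^1_{i_1},\dots,u^d_{i_d})$. A \emph{slice} is the set of entries with one index fixed.

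For a tuple $z=(z_1,\dots,z_d)$, the gradient $\nabla_k\G(z)\in\R^{r_k}$ is obtained by leaving argument $k$ open. The $r_k\times r_l$ matrix $H_{kl}(z)$ is obtained by leaving arguments $k\neq l$ open. It does not depend on $z_k$ or $z_l$, and $H_{kl}(z)z_l=\nabla_k\G(z)$. We write $H^A_{kl}$ for the same matrix formed from $\G_A$. A core is \emph{concise} if the values of $\nabla_k\G$ span $\R^{r_k}$ for every $k$. The cores in Theorem~\ref{thm:main} are concise.

A Tucker decomposition $\theta=(\Hc,V_1,\dots,V_d)$, with rows $v^k_i\in\R^{r_k}$, represents the tensor $T(\theta)_\ii=\Hc(v^1_{i_1},\dots,v^d_{i_d})$. We use the norms
\[
|\theta|_\infty=\max\Big(\|\Hc\|,\max_{k,i}|v^k_i|\Big),\qquad |\theta|_2^2=\|\Hc\|^2+\sum_k\avg_i|v_i^k|^2 .
\]
We call $\theta$ \emph{white} if $V_k^TV_k=I_k\cdot\Id$ for all $k$. A \emph{rotation} of $\theta$ applies an orthogonal matrix to the rows in each mode and compensates in the core. The true decomposition $\theta^*=(\G_A,U_1,\dots,U_d)$ is white.

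\paragraph{Geometric Facts} A null set is a set of Lebesgue measure zero. A locally Lipschitz map from a subset of $\R^a$ to $\R^a$ sends null sets to null sets. By Alexandrov's theorem, a convex function on $\R^a$ has a second order Taylor expansion almost everywhere. Both facts are in \cite{eg}. We also use the usual rules for the dimension of semialgebraic sets \cite{bcr}. The next lemma is classical (see \cite{hn}), and we include its proof.

\begin{lemma}
\label{lem:flat}
Let $P$ be a real polynomial whose Hessian has constant rank near $z$. If $\nabla^2P(z)a=0$, then $P(z+a)=P(z)+\langle\nabla P(z),a\rangle$.
\end{lemma}

\begin{proof}
By the constant rank theorem, $\nabla P$ maps a neighborhood of $z$ onto a submanifold $Y$, and the fiber through $z$ is a submanifold. At any point $x$ of the fiber, its tangent space is $\ker\nabla^2P(x)$. By symmetry of the Hessian, this is the orthogonal complement of the tangent space of $Y$ at $\nabla P(z)$, which does not depend on $x$. So near $z$ the fiber coincides with $z+\ker\nabla^2P(z)$. The identity therefore holds for small $a$ in the kernel, and hence for all $a$ in the kernel because $P$ is a polynomial.
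\end{proof}

\subsection{Sampling and Matrix Concentration}

\begin{theorem}[Matrix Bernstein inequality \cite{tropp}]
\label{thm:bern}
Let $M_j$ be independent centered random $a\times b$ matrices with $\|M_j\|_2\le L$. Suppose that $\sum_j\mathbb E M_jM_j^T$ and $\sum_j\mathbb E M_j^TM_j$ have spectral norm at most $v$. Then
\[
\Pr\Big(\Big\|\sum_jM_j\Big\|_2\ge t\Big)\le(a+b)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
\end{theorem}

We split the sample into $b_0=8+\sum_kr_k$ independent \emph{batches}. Define $q$ by $1-(1-q)^{b_0}=p$. Each kept entry chooses its batches by $b_0$ coins of bias $q$, conditioned on at least one success. Each batch then contains each entry independently with probability $q$, and $m':=qN\ge m/b_0$.

An \emph{estimated average} of entries of a tensor $\F$ is the same average taken in its MACH sparsification, which equals $\F_\ii/q$ on the batch and zero elsewhere.

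\begin{lemma}
\label{lem:sample}
Let $\F$ be independent of the batch, with entries bounded by $b$, and let $m'\ge n\log n$. Put $t=c\,b\sqrt{n\log n/m'}$ for a suitable $c=c(d)$. With probability at least $1-c/n$:
\begin{enumerate}
\item[(a)] all slice averages of $\F$ are estimated within $t$;
\item[(b)] for all $k\ne l$, the $I_k\times I_l$ matrix obtained by averaging $\F$ over the other modes is estimated within $t\sqrt{I_kI_l}$ in spectral norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Each error, divided by $\sqrt{I_kI_l}$ in case (b), is a sum of independent centered terms, one per entry. Theorem~\ref{thm:bern} applies with $L=bn/m'$ and $v=b^2n/m'$. Take a union bound.
\end{proof}

\paragraph{Earlier Ideas We Use} Part (b) is the mechanism of \cite{am}. Recovering signs over $\mathbb F_2$ comes from rank-one completion \cite{sz,gl}. Collapsing a sampled tensor to a matrix with weight vectors is the idea of Yu and Xi \cite{yx}; we compute the weight vectors that they assume given. Growing subspaces by repeated contraction is in the spirit of tensor Krylov methods \cite{se}. That a random objective has a unique maximizer is the principle of the isolation lemma \cite{mvv}. Local descent after an initialization is standard in tensor completion \cite{xy,clpc}.

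\section{Proposed Method}
\label{sec:method}

We first prove three lemmas about almost every change of basis. They involve no sampling. We then use them to find a rough decomposition, and finally we refine it.

\subsection{The largest entry and its imitators}

Let $W=(W_1,\dots,W_d)$, where $W_k$ is an $r_k\times r_k$ matrix with columns $w^k_1,\dots,w^k_{r_k}$. Let $z=(w^1_1,\dots,w^d_1)$. The \emph{imitators} of $z_k$ form the set
\[
\Sigma_k=\Big\{x\in\R^{r_k}:\ \langle\nabla_k\G(z),x\rangle=\G(z),\ \ |x^TH_{kl}(z)w^l_b|=|z_k^TH_{kl}(z)w^l_b|\ \text{ for all } l\ne k,\ b\Big\}.
\]
This set can have several components and positive dimension.

\begin{lemma}
\label{lem:alike}
For every core $\G\ne0$ there is a null set $\mathcal Z$ such that, for $W\notin\mathcal Z$, we have $\G(x)\ne-\G(z)$ for all $x\in\Sigma_1\times\dots\times\Sigma_d$.
\end{lemma}

\begin{proof}
We discard finitely many null sets along the way and call the remaining $W$ generic. For generic $W$ each $W_k$ is invertible, $\G$ is nonzero on every tuple of columns, and $H_{kl}=H_{kl}(z)$ has its largest possible rank $\rho_{kl}\ge1$.

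Fix $k$ and put $\phi_{l,b}=H_{kl}w^l_b$. These vectors do not depend on $W_k$, and $\phi_{l,1}=\nabla_k\G(z)$ for every $l$. Each $x\in\Sigma_k$ determines signs $s_{l,b}$ by $\langle\phi_{l,b},x\rangle=s_{l,b}\langle\phi_{l,b},z_k\rangle$, with $s_{l,1}=1$. We say that $x$ \emph{flips along $l$} if $s_{l,b}=-1$ for some $b$.

\emph{Step 1: the signs are constant on every circuit}, that is, on every minimal linearly dependent subfamily of the $\phi_{l,b}$. Let $\sum_jc_j\phi_j=0$ be the relation of a circuit. Pairing it with $x$ and with $z_k$ and subtracting shows that $z_k$ is orthogonal to $\sum_{j:s_j=-1}c_j\phi_j$. If the signs are not constant, this vector is nonzero by minimality. Up to scale there are finitely many such vectors, and they do not depend on $z_k$. A generic $z_k$ is orthogonal to none of them.

\emph{Step 2: if $x\in\Sigma_k$ flips along $l$, then $\rho_{kl}=r_l$.} The vectors $\phi_{l,1},\dots,\phi_{l,r_l}$ are generic in the column space of $H_{kl}$. If $\rho_{kl}<r_l$, any $\rho_{kl}+1$ of them form a circuit. Then $s_{l,b}=s_{l,1}=1$ for all $b$.

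\emph{Step 3: if in addition $r_k=r_l$, then $\rho_{kj}=1$ for all $j\ne k,l$.} Suppose $\rho_{kj}\ge2$. Then $\phi_{j,1}=\phi_{l,1}$ and $\phi_{j,2}$ are linearly independent, and neither depends on $w^l_2,\dots,w^l_{r_l}$. As $H_{kl}$ is invertible, $\phi_{l,2},\dots,\phi_{l,r_l}$ are generic vectors of $\R^{r_k}$. So $\phi_{j,2},\phi_{l,1},\dots,\phi_{l,r_l}$ is a circuit, and there is no flip along $l$.

\emph{Step 4: splitting the core.} Call mode $l$ \emph{rigid} if $\Sigma_l=\{z_l\}$. Call $\{k,l\}$ a \emph{split pair} if
\[
\rho_{kl}=r_k=r_l\ge2\quad\text{and}\quad\rho_{kj}=\rho_{lj}=1\ \text{ for all } j\neq k,l.
\]
We claim that if an element of $\Sigma_k$ flips along a nonrigid mode $l$, then $\{k,l\}$ is a split pair. A flip requires $r_l\ge2$, and $H_{kl}$ is injective by Step 2. Hence any $x'\in\Sigma_l\setminus\{z_l\}$ has $H_{kl}x'\ne H_{kl}z_l$, so it flips along $k$. Steps 2 and 3, applied in both directions, give the claim.

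Split pairs are disjoint. If $\rho_{kj}=1$, then $H_{kj}=\nabla_k\G\,\nabla_j\G^T/\G$ wherever $\G\neq0$. This says that the mixed derivatives of $\log|\G|$ between modes $k$ and $j$ vanish. So on a small box $\G$ is a product of one function for each split pair and one function of the remaining modes. Since $\G$ is multilinear, the factorization holds everywhere:
\[
\G(x)=\G'(x)\prod_{\text{split }\{k,l\}}x_k^TM_{kl}x_l .
\]
Each $M_{kl}$ is invertible, and $\G'$ involves only the remaining modes. Now fix $x\in\prod_k\Sigma_k$.

\emph{Step 5: $\G'(x)=\G'(z)$.} Let $J$ be the set of nonrigid modes outside the split pairs. Let $P$ be $\G$ with all modes outside $J$ frozen at $z$, and put $a=(x_k-z_k)_{k\in J}$. By Step 4 there are no flips between modes of $J$, so $H_{kl}^Ta_k=0$ for distinct $k,l\in J$. Thus $\nabla^2P(z)a=0$. The definition of $\Sigma_k$ gives $\langle\nabla P(z),a\rangle=0$. For generic $z$ and each of the finitely many possible $J$, this Hessian has its largest possible rank, so its rank is locally constant. Lemma~\ref{lem:flat} gives $P(z+a)=P(z)$. Since $x_l=z_l$ in rigid modes, the claim follows.

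\emph{Step 6: the split pairs.} For a split pair put $M=W_k^TM_{kl}W_l$, and write $x_k=W_ky$ and $x_l=W_ly'$. Then $M^Ty=SM^Te_1$ and $My'=S'Me_1$ for diagonal sign matrices with $S_{11}=S'_{11}=1$. By Step 5,
\[
\frac{\G(x)}{\G(z)}=\prod_{\text{split pairs}}\frac{e_1^TMSM^{-1}S'Me_1}{e_1^TMe_1}.
\]
For each of the finitely many choices of signs, the right side is a rational function of $W$. It equals $1$ when every $M$ is the identity. So it differs from $-1$ for generic $W$.
\end{proof}

We want to apply this lemma at the largest entry. The location of that entry depends on $A$, so it is not obviously generic. We show that it is by writing $A$, piece by piece, as a Lipschitz function of $W$.

\begin{lemma}
\label{lem:peak}
Let $\G\ne0$, and let $K_k=-K_k$ be compact sets that span $\R^{r_k}$. Let $g$ be the maximum of $\G_A$ on $\prod_kK_k$, attained at $u^*$. For almost every $A$ the following hold.
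\begin{enumerate}
\item[(a)] $g>0$, and the only tuples in $\prod_kK_k$ with $|\G_A|=g$ are $(\pm u_1^*,\dots,\pm u_d^*)$.
\item[(b)] Put $\xi_k=\nabla_k\G_A(u^*)/g$. Let $u_k\in\R^{r_k}$ be any vectors with $|\G_A(u)|=g$ and
\begin{equation}
\label{eq:imitate}
|u_k^TH^A_{kl}(u^*)v|=|u_k^{*T}H^A_{kl}(u^*)v|\qquad\text{for all } k\ne l,\ v\in K_l .
\end{equation}
Then $\G_A(u)\prod_k\langle\xi_k,u_k\rangle=g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that all $A_k$ are invertible, so $g>0$. Fix $k$ and the matrices $A_l$, $l\ne k$. As a function of $A_k$, we have $g(A_k)=\max_Q\langle A_k,Q\rangle$. Here $Q$ ranges over the compact set of matrices $yu_k^T$ with $y=\nabla_k\G(A_1u_1,\dots,A_du_d)$ and $u\in\prod_lK_l$, and this set does not depend on $A_k$.

The function $g$ is convex and Lipschitz. By Alexandrov's theorem, for almost every $A_k$ there are $Q^*$ and $L>0$ with $g(A_k+D)\le g(A_k)+\langle D,Q^*\rangle+L\|D\|^2$ for all $D$. Taking $D=(Q-Q^*)/(2L)$ gives
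\begin{equation}
\label{eq:growth}
\langle A_k,Q\rangle\le g-\|Q-Q^*\|^2/(4L)\qquad\text{for all }Q.
\end{equation}
So the maximizing $Q$ is unique, and $u_k^*$ is unique up to a scalar. By maximality the scalar is $\pm1$. Fubini's theorem gives this for all $k$ and almost every $A$.

(b) Fix a basis contained in each $K_k$. One of its vectors can be exchanged for $u_k^*$. There are finitely many possibilities, so we treat one. Let $v_2,\dots,v_{r_k}$ be the vectors retained in mode $k$, and let $B_k(u)$ have columns $u,v_2,\dots,v_{r_k}$. Put $W_k=A_kB_k(u_k^*)$. We claim that $W\notin\mathcal Z$ for almost every $A$.

By (\ref{eq:growth}), with $y$ held at its optimal value, there is a rational $c>0$ such that each pair $(u_k^*,\xi_k)$ lies in
\[
\mathcal N_k=\Big\{(u,\xi):\ u\in K_k,\ \|B_k(u)^{-1}\|_2\le \tfrac1c,\ \langle\xi,u\rangle=1,\ \langle\xi,u'\rangle\le1-c|u'-u|^2\ \ \forall u'\in K_k\Big\}.
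\]
To a pair in $\mathcal N_k$ attach the vector $t=(\langle\xi,v_b\rangle)_{b\ge2}$. Take two pairs and let $\Delta=\xi-\xi'$. Both $\langle\Delta,u\rangle$ and $-\langle\Delta,u'\rangle$ are at least $c|u-u'|^2$. Hence
\[
|u-u'|\le|\Delta|/(2c),\qquad 0\le\langle\Delta,u\rangle\le|\Delta|\,|u-u'| .
\]
Also $c|\Delta|\le|B_k(u)^T\Delta|\le|\Delta|\,|u-u'|+|t-t'|$. If $|u-u'|\le c/2$, it follows that $|u-u'|\le|t-t'|/c^2$. Cut $K_k$ into finitely many pieces of diameter at most $c/2$. On each piece, $u=\psi_k(t)$ for a Lipschitz function $\psi_k$ that does not depend on $A$.

For the pair $(u_k^*,\xi_k)$ we have $t=t_k(W):=(\langle\nabla_k\G(z),w^k_b\rangle/\G(z))_{b\ge2}$, which is a smooth function of $W$ where $\G(z)\ne0$. Therefore
\[
A_k=W_k\,B_k\big(\psi_k(t_k(W))\big)^{-1}\qquad(k=1,\dots,d).
\]
So $A$ is the image of $W$ under one of countably many locally Lipschitz maps between subsets of the same Euclidean space. The images of $\mathcal Z$ under these maps are null, which proves the claim.

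Taking $v=u_l^*$ in (\ref{eq:imitate}) gives $\langle\xi_k,u_k\rangle=\pm1$. Hence $x_k=\langle\xi_k,u_k\rangle A_ku_k$ belongs to $\Sigma_k$. The number $\G(x)=\G_A(u)\prod_k\langle\xi_k,u_k\rangle$ has absolute value $g$, and by Lemma~\ref{lem:alike} it is not $-g$.
\end{proof}

The third lemma says that contractions, started from any tuple on which the core is nonzero, reach the whole core. For subspaces $L=(L_1,\dots,L_d)$, let $\partial_k(L)$ be the span of the columns of all matrices $H_{kl}(y)$ with $l\ne k$ and $y\in\prod_jL_j$. Define $\partial^A_k(L)$ in the same way from $\G_A$.

\begin{lemma}
\label{lem:grow}
Let $\G$ be concise. For almost every $A$ the following holds. If $\G_A$ does not vanish on $\prod_kL_k$, and $\partial^A_k(L)\subseteq L_k$ for all $k$, then $L_k=\R^{r_k}$ for all $k$.
\end{lemma}

\begin{proof}
Replacing every $L_k$ by $\partial_k^A(L)$ preserves both hypotheses. The inclusion is preserved by monotonicity. The nonvanishing is preserved because, on $\prod_kL_k$, projecting argument $k$ orthogonally onto $\partial_k^A(L)$ does not change $\G_A$. So we may assume $\partial^A_k(L)=L_k$ for all $k$.

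Fix the dimensions $s_k=\dim L_k\ge1$, not all equal to $r_k$. Put $L'_k=A_kL_k$ and $\Gamma_k=A_kA_k^T$. Since $\partial_k^A(L)=A_k^T\partial_k(L')$, we have
\begin{equation}
\label{eq:gamma}
\Gamma_k\,\partial_k(L')=L'_k .
\end{equation}
In particular $L'$ lies in the semialgebraic set $\mathcal S$ of tuples with $\dim L'_k=\dim\partial_k(L')=s_k$ for all $k$. This set lies in a product of Grassmannians of dimension $e=\sum_ks_k(r_k-s_k)$.

Fix $L'\in\mathcal S$. If (\ref{eq:gamma}) has a positive definite solution, then $\partial_k(L')$ and $(L'_k)^\perp$ are complementary. Equation (\ref{eq:gamma}) says that they are orthogonal for the form $\Gamma_k$, which gives $e$ independent linear conditions in total. Suppose that $\mathcal S$ has empty interior, so $\dim\mathcal S<e$. Then the tuples $\Gamma$ that solve (\ref{eq:gamma}) for some $L'$ form a null set. So do the corresponding $A$, because $A_k\mapsto A_kA_k^T$ is a submersion on invertible matrices.

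It remains to show that $\mathcal S$ has empty interior. Suppose that $L'$ is an interior point. Among the modes with $s_k<r_k$, choose $k$ with $s=s_k$ smallest. Choose tuples $y^1,\dots,y^s\in\prod_lL'_l$ whose $l$-th components are linearly independent whenever $L'_l$ is a proper subspace. Every nearby choice of $s$ tuples is then contained in some member $L''$ of $\mathcal S$. By conciseness, there is an open ball of such choices on which $\nabla_k\G(y^1),\dots,\nabla_k\G(y^s)$ are linearly independent.

On this ball, the span of these $s$ vectors equals $\partial_k(L'')$. It therefore contains all first derivatives of $\nabla_k\G$ at each $y^j$. So the span, viewed as a map to the Grassmannian, has zero derivative and is constant. Then the polynomial map $\nabla_k\G$ takes all its values in one subspace of dimension $s<r_k$. This contradicts conciseness.
\end{proof}

\subsection{A rough decomposition from the sample}

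Algorithm~\ref{alg:seed} takes four positive rational parameters. Good values depend on the tensor, so we fix an enumeration of all such quadruples, by increasing height, and try them in turn. Each step, and each round of step 5, uses its own batch. A run is abandoned if a step is undefined, for instance if the system in step 4 has no solution.

\begin{algorithm}[htb]
\caption{SEED$(B,\tau,\alpha,\eta)$}
\label{alg:seed}
\begin{enumerate}
\item Let $C_k$ be the set of indices of mode $k$ whose slice has estimated average of $(|\X_\ii|-\tau)_+$ greater than $\alpha$.
\item For each mode $l$ and index $j$, let $b_l(j)$ be the estimated average of $|\X_\ii|$ over the positions with $i_l=j$ and $i_k\in C_k$ for all $k\ne l$.
\item For $i\in C_k$ and $l\ne k$, estimate the average of $\big||\X_\ii|-b_l(i_l)\big|$ over the positions with $i_k=i$ and $i_j\in C_j$ for all $j\ne k,l$. Put $i$ in $D_k$ if all these estimates are at most $\eta$.
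\item By Gaussian elimination over $\mathbb F_2$, find $f_k:D_k\to\{\pm1\}$ with $\prod_kf_k(i_k)=\sgn\X_\ii$ for every $\ii$ in the batch such that $\ii\in\prod_kD_k$ and $\big||\X_\ii|-\tau\big|\le\eta$. Extend $f_k$ by zero, and start the list $F_k=(f_k)$.
\item Repeat $\sum_kr_k$ times. For all $k\ne l$ and all choices $f_j\in F_j$ $(j\ne k,l)$, let $\tilde M$ be the $I_k\times I_l$ matrix of estimated averages of $\X_\ii\prod_{j\neq k,l}f_j(i_j)$ over the other modes. For each of its top $\min(r_k,r_l)$ unit right singular vectors $v$, clip the entries of $\tilde Mv/(B\sqrt{I_l})$ to $[-1,1]$. Append these vectors to $F_k$ at the end of the round.
\item For each index $i$ of mode $k$, let $a_i$ be the vector of estimated averages of $\X_\ii\prod_{l\ne k}f_l(i_l)$ over its slice, for all choices $f_l\in F_l$. Let $\hat U_k$ be $\sqrt{I_k}$ times the top $r_k$ left singular vectors of the matrix with rows $a_i$.
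\item Let $\hat\G$ be the estimated average of $\X_\ii\,\hat u^1_{i_1}\otimes\dots\otimes\hat u^d_{i_d}$. Return $\hat\theta=(\hat\G,\hat U_1,\dots,\hat U_d)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:seed}
Fix the parameters of Theorem~\ref{thm:main} and $\zeta>0$. For all sufficiently large $C$, the following holds under the hypotheses of the theorem. With probability at least $1-\delta/4$, one of the first $C$ quadruples yields a decomposition $\hat\theta$ within $\zeta$ of a rotation of $\theta^*$ in $|\cdot|_\infty$.
\end{lemma}

\begin{proof}
Suppose not, and take a sequence of counterexamples with $C\to\infty$. Along it, $m'/(n\log n)\to\infty$, and $n\to\infty$ because $p\le1$. Pass to a subsequence on which the cores converge, and on which the empirical distribution of the rows of each $U_k$ converges weakly to a measure $\nu_k$ on the ball of radius $R$. From now on $\G$ denotes the limit core, which is concise. Each $\nu_k$ has second moment matrix $\Id$, so $K_k=\operatorname{supp}\nu_k\cup(-\operatorname{supp}\nu_k)$ spans $\R^{r_k}$.

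Fix an invertible $A$ for which Lemmas~\ref{lem:peak} and~\ref{lem:grow} hold. Uniformly in $\ii$,
\[
\X_\ii=\G_A(u^1_{i_1},\dots,u^d_{i_d})+o(1).
\]
We find one quadruple whose output, with probability $1-o(1)$, is within $o(1)$ of a rotation of $\theta^*$. This quadruple is eventually among the first $C$. Dominated convergence over $A$ then gives a contradiction.

Constants below may depend on $A$, $\G$ and the $\nu_k$. We apply Lemma~\ref{lem:sample} a bounded number of times, always to bounded tensors determined by $\X$ and earlier batches. So we may assume that all estimation errors are $o(1)$, on the scale given in that lemma.

\emph{Parameters.} Let $B$ exceed $1+\max|\G_A|$, the maximum being over the balls of radius $R$. Define the continuous functions
\[
e_{kl}(u)=\int\Big||u^TH^A_{kl}(u^*)v|-|u_k^{*T}H^A_{kl}(u^*)v|\Big|\,d\nu_l(v).
\]
The equalities (\ref{eq:imitate}) hold exactly when all $e_{kl}(u_k)$ vanish. By Lemma~\ref{lem:peak}(b) and compactness, there is $\eta<g/4$ such that, for all tuples $u$ of vectors of norm at most $R$,
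\begin{equation}
\label{eq:robust}
\max_{k\ne l}e_{kl}(u_k)\le2\eta\ \text{ and }\ \big||\G_A(u)|-g\big|\le2\eta
\quad\Longrightarrow\quad\G_A(u)\prod_k\langle\xi_k,u_k\rangle>0 .
\end{equation}
Let $\lambda$ be a sufficiently small multiple of $\eta$, the multiple depending only on $\G_A$ and $R$. Call a vector of mode $k$ \emph{near} if its distance from $\{\pm u_k^*\}$ is less than $\lambda$, and call an index near if its row is. By Lemma~\ref{lem:peak}(a), we can choose $\tau\in(g-\eta/2,g)$ so that every tuple in $\prod_kK_k$ with $|\G_A|\ge\tau$ consists of near vectors.

Let $h_k(u)$ be the integral of $(|\G_A|-\tau)_+$ against $\prod_{l\ne k}\nu_l$, with argument $k$ fixed at $u$. It is even and continuous, and $h_k(u_k^*)>0$. Choose $\alpha<\min_kh_k(u^*_k)$.

\emph{Step 1.} By weak convergence and equicontinuity, the estimate for index $i$ is $h_k(u^k_i)+o(1)$, uniformly in $i$. So $C_k$ contains every index whose row lies in a certain open neighborhood of $\pm u_k^*$. This neighborhood has positive measure. Hence $C_k$ contains at least $cI_k$ near indices, for a constant $c>0$.

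The vectors of the ball that are not near and have $h_k\ge\alpha/2$ form a closed set disjoint from $K_k$. So $C_k$ contains only $o(I_k)$ indices that are not near.

\emph{Steps 2 and 3.} It follows that $b_l(j)=|\langle\nabla_l\G_A(u^*),u^l_j\rangle|+O(\lambda)+o(1)$ for all $j$. The estimates in step 3 are then $e_{kl}(u^k_i)+O(\lambda)+o(1)$ for all $i\in C_k$. The constants in $O(\lambda)$ depend only on $\G_A$ and $R$. Near vectors have $e_{kl}=O(\lambda)$. Thus $D_k$ retains all near indices of $C_k$, and \emph{every} $i\in D_k$ has $e_{kl}(u^k_i)\le2\eta$ for all $l\neq k$.

\emph{Step 4.} Call $\ii\in\prod_kD_k$ eligible if $\big||\X_\ii|-\tau\big|\le\eta$. By (\ref{eq:robust}), every eligible position satisfies
\[
\sgn\X_\ii=\prod_k\sgn\langle\xi_k,u^k_{i_k}\rangle .
\]
So the system has a solution. Positions made of near indices are eligible. Hence all but $o(N)$ of the at least $c^dN$ positions of $\prod_kD_k$ are eligible.

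There are at most $2^{dn}$ sign assignments. One that is wrong on $2dnN/m'=o(N)$ or more eligible positions satisfies the sampled system with probability at most $e^{-2dn}$. So, with probability $1-o(1)$, the computed solution is wrong on $o(N)$ eligible positions.

For $f\in\R^{I_k}$ write $y(f)=U_k^Tf/I_k$, so that $|y(f)|$ is at most the rms of $f$. We have shown that
\begin{equation}
\label{eq:seed}
\G_A\big(y(f_1),\dots,y(f_d)\big)=\avg_\ii\ \X_\ii\prod_kf_k(i_k)+o(1)\ \ge\ c'
\end{equation}
for a constant $c'>0$.

\emph{Step 5.} Put $P_k=\sum_{f\in F_k}y(f)y(f)^T$. Consider one matrix $\tilde M$. Let $H$ be $H^A_{kl}$ evaluated at the corresponding vectors $y(f_j)$, and let $M=U_kHU_l^T$. Lemma~\ref{lem:sample}(b) gives $\|\tilde M-M\|_2=o(\sqrt{I_kI_l})$. As $M$ has rank at most $\min(r_k,r_l)$, the selected singular vectors satisfy
\[
\Big\|\sum_v(\tilde Mv)(\tilde Mv)^T-I_l\,U_kHH^TU_k^T\Big\|_2=o(I_kI_l).
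\]
The entries of $Mv/(B\sqrt{I_l})$ lie in $[-1,1]$, so clipping changes each new vector by $o(1)$ in rms. Up to $o(1)$, one round therefore performs the update
\begin{equation}
\label{eq:update}
P_k\ \leftarrow\ P_k+B^{-2}\sum_{l\ne k}\ \sum_{(f_j)_{j\ne k,l}}HH^T .
\end{equation}
The right side is a fixed polynomial in $P_1,\dots,P_d$.

If $L_k$ is the range of $P_k$, the exact update replaces $L_k$ by $L_k+\partial_k^A(L)$. The ranges stop growing within $\sum_kr_k$ rounds. By (\ref{eq:seed}) and Lemma~\ref{lem:grow}, they are then the whole spaces. The starting tuples with $|y_k|\le1$ and $\G_A(y)\ge c'$ form a compact set. So the exact iteration ends with $P_k\succeq2c''\Id$ for one constant $c''>0$. By uniform continuity, the actual iteration ends with $P_k\succeq c''\Id$.

\emph{Steps 6 and 7.} Uniformly in $i$, we have $a_i=\Phi u_i^k+o(1)$, where $\Phi^T\Phi=G(\bigotimes_{l\ne k}P_l)G^T$ and $G$ is the mode-$k$ matricization of $\G_A$. The $r_k$ singular values of $\Phi$ are thus bounded above and away from zero. Also $\avg_ia_ia_i^T=\Phi\Phi^T+o(1)$. Hence $\hat u^k_i=\Xi a_i$ for a matrix $\Xi$ of bounded norm.

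Since $\hat U_k^T\hat U_k=I_k\cdot\Id$, we get $(\Xi\Phi)(\Xi\Phi)^T=\Id+o(1)$. So $\hat u^k_i=O_ku_i^k+o(1)$ uniformly in $i$, for an orthogonal matrix $O_k$. Finally, Lemma~\ref{lem:sample}(a) shows that $\hat\G$ is within $o(1)$ of the corresponding rotation of $\G_A$.
\end{proof}

\subsection{From a rough decomposition to a near-optimal one}

Choose a constant $\Lambda\ge R+1$ such that, with probability at least $1-\delta/4$, we have $\|\G_A\|\le\Lambda-1$ and the $r_k$-th singular value of each matricization of $\G_A$ is at least $1/\Lambda$. We assume this event from now on. Implied constants in this subsection depend only on $d$, the ranks and $\Lambda$.

\begin{lemma}
\label{lem:rigid}
\begin{enumerate}
\item[(a)] Let $\theta$ be white, and let every slice of $T(\theta)-\T$ have rms at most $\zeta$, with $\zeta$ sufficiently small. Then $\theta$ is within $O(\zeta)$ of a rotation of $\theta^*$ in $|\cdot|_\infty$.
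\item[(b)] Let $\Y^\circ$ attain the minimum in (\ref{eq:main}), and let all entries of $\E$ be bounded by $\zeta$. Then every slice of $\Y^\circ-\T$ has rms $O(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a mode $k$ and measure its slices in rms.

(a) Slice $i$ of $\T$ is $\Phi u_i$, for a linear map $\Phi$ with singular values in $[1/\Lambda,\Lambda]$. Slice $i$ of $T(\theta)$ is $\Psi v_i$ for a linear map $\Psi$, so $\Psi v_i=\Phi u_i+O(\zeta)$. Multiplying by $v_i^T$ and averaging gives $\Psi=\Phi Q+O(\zeta)$, where $Q=\avg_iu_iv_i^T$. Hence
\[
Qv_i-u_i=O(\zeta)(1+|v_i|).
\]
Multiplying by $u_i^T$ and averaging gives $QQ^T=\Id+O(\zeta)$. So $Q$ is within $O(\zeta)$ of an orthogonal matrix, the $v_i$ are bounded, and the claim for the rows follows. The claim for the core follows from $\Hc=\avg_\ii T(\theta)_\ii\,v^1_{i_1}\otimes\dots\otimes v^d_{i_d}$.

(b) The minimum is attained because the set of competitors is closed. As $\T$ is a competitor, $\Y^\circ-\T$ has rms at most $2\zeta$. Let $\Y'=\Y^\circ\times_k(U_kU_k^T/I_k)$. This projection fixes $\T$, and the rows of $U_k$ have norm at most $R$. So each mode-$k$ slice of $\Y'-\T$ has rms at most $2R\zeta$.

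A slice of $\Y'$ is a linear combination of mode-$k$ slices of $\Y^\circ$. Substituting it for the corresponding slice of $\Y^\circ$ does not increase the multilinear rank, so it cannot reduce the error. Each mode-$k$ slice of $\X-\Y^\circ$ therefore has rms at most $(2R+1)\zeta$.
\end{proof}

Algorithm~\ref{alg:main} is the complete method. Its constants $\zeta\ll\omega\ll1$ are fixed in the proof.

\begin{algorithm}[htb]
\caption{SEED-AND-REFINE}
\label{alg:main}
\begin{enumerate}
\item Run Algorithm~\ref{alg:seed} for the first $\lceil m/n\rceil$ quadruples, with the same batches in every run.
\item Accept the first output $\hat\theta$ such that $|\hat\theta|_\infty\le\Lambda$ and $|\X_\ii-T(\hat\theta)_\ii|\le\zeta$ throughout a fresh batch. If there is none, return zero.
\item With the last batch $\Omega$, minimize
\[
f(\theta)=\frac1{m'}\sum_{\ii\in\Omega}\big(\X_\ii-T(\theta)_\ii\big)^2+\sum_k\big\|\hat U_k^TV_k/I_k-\Id\big\|^2
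\]
over $\mathcal K=\{\theta:|\theta-\hat\theta|_\infty\le\omega\}$ by projected gradient descent in the norm $|\cdot|_2$. Return the last iterate.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose $\omega$, then $\zeta$, then $C\ge2/\zeta$.

\emph{Selection.} Apply Lemma~\ref{lem:seed} with a small multiple of $\zeta$. With probability at least $1-\delta/4$, some output passes step 2.

Suppose an output has error above $\zeta$ on a fraction at least $\zeta^2$ of some slice. It passes with probability at most $\exp(-\zeta^2m'/n)$. For large $C$ we can exclude this for all $\lceil m/n\rceil$ outputs, except with probability $\delta/8$. The accepted tensor has bounded entries, so all slices of $T(\hat\theta)-\T$ have rms $O(\zeta)$. By Lemma~\ref{lem:rigid}(a), $\hat\theta$ is within $O(\zeta)$ of a rotation of $\theta^*$.

By both parts of Lemma~\ref{lem:rigid}, $\Y^\circ$ has a white decomposition within $O(\zeta)$ of $\hat\theta$. Replace each of its factors $V_k$ by $V_k(\hat U_k^TV_k/I_k)^{-1}$ and compensate in the core. This gives $\theta^\circ$ with $T(\theta^\circ)=\Y^\circ$ and $|\theta^\circ-\hat\theta|_\infty=O(\zeta)$, at which the penalty in $f$ vanishes. If $\zeta/\omega$ is small, then $\theta^\circ\in\mathcal K$.

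Let $\bar f$ be the expectation of $f$ over the last batch. Then $\theta^\circ$ is a global minimizer of $\bar f$, and $\bar f(\theta^\circ)=\|\X-\Y^\circ\|^2/N$.

\emph{Convexity.} For a direction $\Delta=(\Delta\Hc,\Delta V_1,\dots,\Delta V_d)$, put $|\Delta|_\ii^2=\|\Delta\Hc\|^2+\sum_k|\Delta v^k_{i_k}|^2$. Then $\avg_\ii|\Delta|_\ii^2=|\Delta|_2^2$ and $|\Delta|_\ii^2\le n|\Delta|_2^2$. Let $J_\ii$ be the derivative of $T(\theta)_\ii$ at $\hat\theta$, so that $|J_\ii\Delta|=O(|\Delta|_\ii)$. On $\mathcal K$ all residuals are $O(\omega)$. So the second derivative of $(\X_\ii-T(\theta)_\ii)^2$ in direction $\Delta$ is
\begin{equation}
\label{eq:hess}
2(J_\ii\Delta)^2+O(\omega)\,|\Delta|_\ii^2 .
\end{equation}

Write $\Delta V_k=\hat U_kR_k+V_k^\perp$ with $R_k=\hat U_k^T\Delta V_k/I_k$. The tensor $(J_\ii\Delta)_\ii$ splits into $d+1$ mutually orthogonal parts, one for the core and one for each $V_k^\perp$. This gives
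\[
\avg_\ii(J_\ii\Delta)^2\ \ge\ \Big\|\Delta\Hc+\sum_k\hat\G\times_kR_k\Big\|^2+\frac1{4\Lambda^2}\sum_k\frac{\|V_k^\perp\|^2}{I_k}.
\]
The penalty has second derivative $2\sum_k\|R_k\|^2$. The display shows that $\avg_\ii(J_\ii\Delta)^2+\sum_k\|R_k\|^2$ is at least a constant multiple of $|\Delta|_2^2$.

Apply Theorem~\ref{thm:bern} to the quadratic forms $(J_\ii\Delta)^2$, in dimension $O(n)$ and with $L,v=O(n/m')$. Their estimated average differs from the true one by $O(\sqrt{n\log n/m'})|\Delta|_2^2$ for all $\Delta$. By Lemma~\ref{lem:sample}(a) with $\F\equiv1$, the estimated average of $|\Delta|_\ii^2$ is at most $2|\Delta|_2^2$. For large $C$, both statements hold except with probability $\delta/8$.

Combining them with (\ref{eq:hess}) for small $\omega$, we find a constant $c>0$ such that the second derivatives of $f$ and $\bar f$ on $\mathcal K$ lie between $c|\Delta|_2^2$ and $|\Delta|_2^2/c$. Projected gradient descent with step $c$ therefore converges linearly \cite{nesterov}. After $O(\log(2/\beta'))$ iterations it reaches $\theta\in\mathcal K$ with $f(\theta)\le f(\theta^\circ)+\beta'$. Strong convexity then gives
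\[
|\theta-\theta^\circ|_2^2=O\big(|\nabla f(\theta^\circ)|_2^2+\beta'\big).
\]

\emph{Accuracy.} The point $\theta^\circ$ does not depend on the last batch, and $\nabla\bar f(\theta^\circ)=0$. So $\nabla f(\theta^\circ)$ has mean zero. It is a sum of independent terms, one per entry. The gradient of one squared residual has squared norm $O(n)(\X_\ii-\Y^\circ_\ii)^2$. Hence
\[
\mathbb E\,|\nabla f(\theta^\circ)|_2^2=O(n/m')\,\bar f(\theta^\circ).
\]
By Markov's inequality, except with probability $\delta/4$,
\[
\frac{\|\X-T(\theta)\|^2}N\le\bar f(\theta)\le\bar f(\theta^\circ)+O(|\theta-\theta^\circ|_2^2)\le\Big(1+O\Big(\frac n{\delta m'}\Big)\Big)\bar f(\theta^\circ)+O(\beta').
\]
Since $m\ge Cn/\epsilon$, taking $\beta'$ to be a small multiple of $\beta$ proves (\ref{eq:main}). The failure probabilities add up to at most $\delta$.

\emph{Running time.} Each of the $\lceil m/n\rceil$ runs makes a bounded number of passes over the sample, one Gaussian elimination with at most $dn$ unknowns, and a bounded number of singular value decompositions of side $O(n)$. Each descent step makes one pass, and projection onto $\mathcal K$ acts separately on the core and on each row.
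\end{proof}

\paragraph{Remarks}
\textbf{(1)} We used only that $A$ has a fixed absolutely continuous law. The perturbation may just as well be uniform in a small ball around the identity.
\textbf{(2)} The perturbed tensor is obtained from the original one by an invertible linear map in each mode. So its CP rank, its border rank and the ranks of all its matricizations are unchanged. The theorem thus applies inside the CP, block term and tensor train families, whose cores are in general not generic. The output is always in Tucker form.
\textbf{(3)} The sides may be very unbalanced. The theorem of \cite{mach} assumes $I_k^2\le N$, which fails for a long time mode, and we do not need this condition.

\section{Discussion}
\label{sec:discussion}

We report no experiments. Instead we examine how much of Theorem~\ref{thm:main} could be improved.

\paragraph{How small can $p$ be?} The order $n\log n$ is optimal for exact recovery. Suppose $p\le1/2$ and $m\le\frac14n\log n$. Each slice of the longest mode is then empty with probability at least $e^{-2m/n}\ge n^{-1/2}$, so with high probability some slice is empty. If the rows of that factor are nonzero and carry independent random signs, the sign of that slice cannot be determined, even when $A$ is known.

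\paragraph{What does the change of basis do?} Take random signs $x_i,y_j,z_k$ and random bits $a_i,b_j$, and consider
\[
\X_{ijk}=x_iy_jz_k(1-2a_ib_j).
\]
With high probability this tensor is incoherent and well conditioned, with multilinear rank $(2,2,1)$. All its entries have the same absolute value. Each sampled entry is a constraint of the XOR--AND type used in candidate pseudorandom generators \cite{mst}, and we know no efficient way to complete it from $O(n\log n)$ entries. A change of basis gives the four patterns $(a_i,b_j)$ different absolute values, and within one pattern the constraints are linear. Theorem~\ref{thm:main} extends this effect to every core and every arrangement of rows. It is a statement about the perturbed tensor: an algorithm that holds only a sample of the original cannot apply the perturbation itself.

\paragraph{Must the residual be small in every entry?} For a rank-one tensor of signs, the change of basis is just a scalar. Flipping a small constant fraction of the entries at random adds a residual of small rms. A version of Theorem~\ref{thm:main} for such residuals would therefore approximately solve planted noisy $d$-XOR from $O(n\log n)$ equations. This is the kind of problem on which the conjectured barrier of \cite{bm} rests, and our theorem does not contradict that conjecture.

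\paragraph{The constant} The proof of Lemma~\ref{lem:seed} gives no bound on $C$. In particular, the theorem says nothing when the rank, the incoherence or $1/\sigma$ grows with $n$ at a prescribed rate. We make no claim that the algorithm is practical as stated.

\section{Conclusions}
\label{sec:conclusions}

We asked whether independent coin tosses, at the nearly linear rate proposed for MACH, leave enough entries for an efficient Tucker decomposition. For fixed order, rank, incoherence and conditioning we obtained the following.
\begin{itemize}
\item After a random change of basis of any fixed size, $O(n\log n)$ entries suffice for recovery in polynomial time, for every core and all factors.
\item With a residual that is small in every entry, $O(n\log n+n/\epsilon)$ entries give a $(1+\epsilon)$-approximation to the best Tucker error, up to an arbitrarily small tolerance.
\end{itemize}
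The main question left open is quantitative: can the constant be made polynomial in the ranks, the incoherence and $1/\sigma$ while the core and the factors both remain arbitrary?

\end{document}
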